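# How far can shallow network priors adapt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized shallow ReLU networks with $p$-exponential weights are known to adapt to every smoothness $\beta\le2$ as $p\to0$. We ask whether other tails, widths or hyperpriors can extend this range. In white noise regression, we determine all optimal trade-offs between contraction exponents at different smoothness levels, over all i.i.d. and all exchangeable Gaussian scale mixtures on the weights. With i.i.d. weights, the largest sets of $\beta$ on which the posterior can be near-minimax are $(0,2]$ and the single points $\{s\}$, $2<s\le4$. With arbitrary hyperpriors, they are the sets $(0,\frac{2}{2s-3}]\cup\{s\}$, $2\le s\le4$. Every optimal i.i.d. trade-off is attained by $p$-exponential weights. The results cover both tempered and standard posteriors.

*Keywords:* adaptation, Bayesian neural networks, global–local shrinkage, lower bounds for posterior contraction, overparameterization.

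## 1. Introduction

An adaptation theorem for a Bayesian procedure usually comes with a range of smoothness. The end of that range may reflect the proof, the particular prior, or an obstruction shared by all priors on the same architecture. Only in the last case is it pointless to look for a better prior.

Near-minimax contraction for neural networks has been obtained with sparse priors (Polson and Ročková, 2018), dense priors (Kong and Kim, 2025) and shallow priors that do not depend on the sample size (Nguyen et al., 2026). Heavy tails give adaptation without hyperparameters, both for series (Agapiou and Castillo, 2024) and for deep networks (Castillo and Egels, 2025). Our starting point is Agapiou, Castillo and Egels (2026), hereafter ACE. They place i.i.d. $p$-exponential output weights, with $p=2/\log n$, on about $n$ ReLU neurons with equally spaced shifts. Their Theorem 5 shows that the tempered posterior is near-minimax for all $\beta\le2$.

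Because the ReLU is piecewise linear, the value 2 looks like a limit of approximation. It is not one. A network of width $n$ approximates a smooth function within $O(n^{-2})$, far below any statistical error.

The Gaussian case shows that faster rates can occur. Gaussian weights give a discretized integrated Brownian motion, the prior behind the cubic smoothing spline. For Gaussian priors of this regularity, an oracle scale is optimal up to $\beta=4$ under boundary conditions (Knapik et al., 2011). Cross-validation finds such a scale, whereas the marginal likelihood stops at $\beta=2$ (Wahba, 1985; Szabó et al., 2013; Serra and Krivobokova, 2017). So do sufficiently regular hyperpriors on the scale (Rousseau and Szabó, 2017). These results, the closest to ours, concern a single scale parameter.

Other lower bounds cover all Gaussian priors, through the linearity of the posterior mean (Giordano et al., 2022; Agapiou and Wang, 2024), or priors whose small-ball probabilities can be estimated (Castillo, 2008; Bhattacharya et al., 2016). Neither approach applies when each neuron has its own random scale and the law of the scales is arbitrary.

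We ask which rates can hold *simultaneously* when the tails, scale, width and hyperprior are all free and may depend on $n$. The answer has three parts.

1. We show that $p$-exponential networks can contract faster than $n^{-2/5}$, and as fast as $n^{-4/9}$, up to logarithms. The basic prior mass condition of Ghosal et al. (2000), on which ACE rely, cannot hold at such rates.
2. We prove that fast contraction at one curved function forces slow contraction on rougher classes. The bound assumes nothing about prior mass, moments or regularity of the hyperprior.
3. The two results match for every $\beta>0$. They identify all optimal exponent curves, with and without hyperparameters. In particular, no prior in the class is near-minimax at two different levels $\beta\ge2$.

*Model and posterior.* We observe
$$dX_x=f(x)\,dx+n^{-1/2}dW_x,\qquad x\in[0,1],\tag{1}$$
with $W$ a Brownian motion. We write $W(g)=\int g\,dW$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. For a fixed $\rho\in(0,1]$, the $\rho$-posterior is
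$$d\Pi_\rho(u\mid X)\propto\exp\Big\{\rho n\int u\,dX-\frac{\rho n}2\|u\|^2\Big\}\,d\Pi(u).\tag{2}$$
It *contracts at rate* $\varepsilon_n\ge n^{-1/2}$ over a class $\mathcal F$ if $\sup_{f\in\mathcal F}E_f\Pi_\rho(\|u-f\|>\varepsilon_n\mid X)\to0$.

*Smoothness and notation.* Let $\mathcal H^\beta$ be a $\beta$-Hölder ball on $[0,1]$ of fixed radius, and let $\mathcal H_0^\beta$ consist of its elements supported in $[1/4,3/4]$. Both have minimax rate $n^{-\beta/(2\beta+1)}$ (Giné and Nickl, 2015). No posterior contracts faster, since a posterior draw is a randomized estimator. We write $\lesssim$ for inequality up to a constant and $\preceq$ for inequality up to a fixed power of $\log n$. Throughout, $n$ is large.

*Outline.* Section 2 gives the upper and lower bounds, and Section 3 deduces the range of adaptation. Section 4 discusses the results, and Section 5 proves the lower bound. The supplement contains the other proofs and a result for random design regression.

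## 2. Shallow network priors

### 2.1. Definition of the priors

We keep the architecture of ACE. With $a_k=k/N$ and $\phi_k(x)=(x-a_k)_+$, let
$$u=b+\sum_{k=0}^{N-1}w_k\phi_k,\qquad b\sim\mathcal N(0,1),\qquad w_k\mid v\sim\mathcal N(0,v_k),\qquad v\sim\pi,\tag{3}$$
where $b$ and the $w_k$ are independent given $v$. Here $\pi$ is any law on $[0,\infty)^N$. Both $N$ and $\pi$ may depend on $n$, subject only to $\log N\preceq1$. We call the prior *i.i.d.* or *exchangeable* when $\pi$ is.

The $p$-exponential density, proportional to $\exp(-|x|^p/p)$, is a Gaussian scale mixture for every $0<p\le2$ (see West, 1987). The i.i.d. class therefore contains these weights at every scale. It also contains Student, horseshoe and Gaussian spike-and-slab weights, and products of independent Gaussians. The exchangeable class further allows any hyperprior on the scale, the tail index or the number of active neurons.

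*Two families of priors.* Let $m=m_n$ satisfy $n^{1/9}\le m\le n^{1/5}$, and set
$$\tau^2=m^4/n,\qquad \Delta=n/m^5 .$$

- Under $\Pi^{\rm iid}_m$, the width is $N=\lceil(\Delta\log^2n)^{\log n}\rceil$ and $w_k=\sigma\zeta_k$. The $\zeta_k$ are i.i.d. $p$-exponential with $p=2/\log n$, and $\sigma$ is chosen so that $\operatorname{Var}(w_k)=\tau^2/N$.
- Under $\Pi^{\rm ex}_m$, the width is $N=n$. Draw $j$ with $P(j=i)=\exp\{-(nm^{-4}+i)\log^2n\}$ for $1\le i\le n$, and $j=0$ otherwise. Select $j$ neurons uniformly. Set $v_k=\tau^2/n+n^2$ for these and $v_k=\tau^2/n$ for the others.

### 2.2. Contraction results

**Theorem 1 (Upper bound).** *Let $\rho\in(0,1]$ and $n^{1/9}\le m\le n^{1/5}$.*

*(i) For $\beta\ge2$ and either prior, the $\rho$-posterior contracts over $\mathcal H_0^\beta$ at a rate*
$$\varepsilon_n\preceq m^{-\beta}+\sqrt{m/n}.$$

*(ii) For $0<\beta\le2$, it contracts over $\mathcal H^\beta$ at a rate*
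$$\varepsilon_n\preceq m^{-\frac{5\beta}{2\beta+1}}\quad\text{under }\Pi_m^{\rm iid},\qquad\qquad \varepsilon_n\preceq m^{-2}+n^{-\frac{\beta}{2\beta+1}}\quad\text{under }\Pi^{\rm ex}_m .$$

The proof is in Section A.1. The choice $m=n^{1/5}$ recovers adaptation on $(0,2]$, here also for $\rho=1$. Smaller $m$ improves the rate for very smooth functions and worsens it for rougher ones. The next result shows that no prior can make this exchange on better terms.

**Theorem 2 (Lower bound).** *Let $\rho\in(0,1]$ and let the prior be of the form (3). Let $f_0\in C^2[0,1]$ be non-constant with $f_0'(0)=0$. Suppose that the $\rho$-posterior contracts at $f_0$ at rate $\sqrt{m/n}$, for some $m=m_n\ge1$.*

*(i) Then $m\succeq n^{1/9}$, that is, $\sqrt{m/n}\succeq n^{-4/9}$.*

*Suppose that it also contracts at rate $\varepsilon_n$ over $\mathcal H_0^\beta$, for some $\beta>0$.*

*(ii) If the prior is exchangeable, then $\varepsilon_n\succeq m^{-(\beta\vee2)}$.*

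*(iii) If the prior is i.i.d. and $\beta\le2$, then $\varepsilon_n\succeq m^{-5\beta/(2\beta+1)}$.*

The proof is in Section 5. By (ii), an exchangeable prior that is minimax up to logarithms for some $\beta\ge2$ cannot gain more than a logarithm on that rate at any such $f_0$, even at $f_0(x)=x^2$.

**Remark 1.** The lower bounds apply a fortiori to the full balls $\mathcal H^\beta$. The support condition in Theorem 1(i) removes the boundary bias familiar from smoothing splines (Rice and Rosenblatt, 1983).

## 3. The range of adaptation

For a sequence of priors, let $r(\beta)$ be the supremum of those $r\in[0,1/2]$ for which the $\rho$-posterior contracts at rate $n^{-r}$ over $\mathcal H_0^\beta$, with $\sup\emptyset=0$. We call the posterior *near-minimax at* $\beta$ if $r(\beta)=\beta/(2\beta+1)$. For $s\in[2,4]$, define
$$r_s^{\rm iid}(\beta)=\begin{cases}\dfrac5{2s+1}\cdot\dfrac{\beta}{2\beta+1},&\beta\le2,\\[2ex]\dfrac{\beta\wedge s}{2s+1},&\beta\ge2,\end{cases}\qquad\quad r_s^{\rm ex}(\beta)=\begin{cases}\dfrac2{2s+1}\wedge\dfrac{\beta}{2\beta+1},&\beta\le2,\\[2ex]\dfrac{\beta\wedge s}{2s+1},&\beta\ge2.\end{cases}$$

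**Theorem 3 (Optimal exponents).** *Let $\rho\in(0,1]$. For every sequence of i.i.d. priors (3), there is an $s\in[2,4]$ such that $r(\beta)\le r^{\rm iid}_s(\beta)$ for all $\beta>0$. Conversely, for each $s\in[2,4]$, the prior $\Pi_m^{\rm iid}$ with $m=n^{1/(2s+1)}$ has $r=r_s^{\rm iid}$.*

*The same statements hold for exchangeable priors, with $r_s^{\rm ex}$ and $\Pi_m^{\rm ex}$.*

**Corollary 1.** *A posterior can be near-minimax at every point of a set $B\subset(0,\infty)$*

1. *with an i.i.d. prior (3), if and only if $B\subset(0,2]$ or $B=\{s\}$ for some $s\in(2,4]$;*
2. *with an exchangeable prior (3), if and only if $B\subset\big(0,\frac2{2s-3}\big]\cup\{s\}$ for some $s\in[2,4]$.*

Both results are proved in Section A.2. Thus the range $(0,2]$ found by ACE cannot be enlarged by a single point. Their choice of tails is also optimal: the exponents of any i.i.d. prior (3) are matched, at all $\beta$ at once, by $p$-exponential weights with $p=2/\log n$ and a suitable width and scale.

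On $(0,2]$ alone, tails achieve everything that hyperparameters do. This stops being true once smoother functions matter. An i.i.d. prior that is near-minimax at $\beta=5/2$ is near-minimax nowhere else, whereas a hierarchical prior can be near-minimax on $(0,1]\cup\{5/2\}$.

## 4. Discussion

The exponents have a simple informal explanation. A network can produce curvature with many small weights acting together, or with a few large weights acting as knots. If the small weights have $m$ effective degrees of freedom, the first mechanism costs $nm^{-4}$ in log marginal likelihood. If each knot costs $\Delta$, then $k$ knots cost $k\Delta+nk^{-4}$. For $m\ll n^{1/5}$, the small weights are the more accurate mechanism on smooth functions, but the posterior selects the cheaper one. It avoids the knots only if $\Delta\gtrsim n/m^5$.

An i.i.d. prior must charge this amount for every knot, so it estimates rough functions as if the sample size were $m^5$. A hierarchical prior can instead charge $nm^{-4}$ once, for the use of any knots at all. This charge is negligible for very rough functions, which explains the interval $(0,\frac2{2s-3}]$.

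Theorems 1–3 concern white noise in dimension one, equally spaced shifts and conditionally Gaussian weights, and we have not tracked logarithms. Section B gives a weaker obstruction that needs only sign symmetry of the output weights. It shows that the posterior of ACE saturates at $n^{-2/5}$ in their random design model too. We do not know whether Theorem 3 holds for all exchangeable weight laws.

## 5. Proof of Theorem 2

We compare the posterior at $f_0$ with the posterior at a small, rapidly oscillating function $g$. Variances that can fit $g$ can be rearranged to fit $f_0$ cheaply. Symmetry of the prior gives the rearranged variances comparable prior mass, and the unknown masses then cancel from the comparison.

### 5.1. Conditioning on the variances

Set $t=\rho n$ and $\ell=\log(nN)$. Let $E_v$ be the span of $1$ and of the $\phi_k$ with $v_k>0$. On $E_v$, define
$$\|u\|_v^2=b^2+\sum_{v_k>0}w_k^2/v_k,\qquad [u]_v^2=t\|u\|^2+\|u\|_v^2 .$$
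Let
$$J_v(f)=\min_{u\in E_v}\big\{t\|u-f\|^2+\|u\|_v^2\big\}\le t\|f\|^2,$$
with minimizer $S_vf$. The criterion at $u$ equals $J_v(f)+[u-S_vf]_v^2$, and $J_v(f)=t\langle f,f-S_vf\rangle$.

Let $\Sigma_v$ be the prior covariance operator of $u$ given $v$. Put $D_v=\det(I+t\Sigma_v)$ and $d_v=\operatorname{tr}\{t\Sigma_v(I+t\Sigma_v)^{-1}\}$. Let $z_v\in E_v$ represent the functional $\rho\sqrt n\,W(\cdot)$ in the inner product of $[\cdot]_v$.

Under $P_f$, the posterior of $v$ is proportional to $M_f(v)\,d\pi(v)$, where completing the square gives
$$\begin{aligned}M_f(v)&=\int e^{-\frac t2\|u-f\|^2+\rho\sqrt nW(u-f)}\,d\Pi(u\mid v)\\&=D_v^{-1/2}\exp\Big\{-\tfrac12J_v(f)+\rho\sqrt n\,W(S_vf-f)+\tfrac12[z_v]_v^2\Big\}.\end{aligned}\tag{4}$$
Given $v$, the posterior of $u$ is Gaussian, and the posterior mean of $\|u-f\|^2$ is
$$R_f(v)=\|S_vf+z_v-f\|^2+d_v/t .$$

We control these quantities by an adaptive partition, in the spirit of Birman and Solomyak (1967). Write $v(I)=\sum_{a_k\in I}v_k$. A *grid interval* is an open subinterval of $[0,1]$ with endpoints in $N^{-1}\mathbb Z$. It is *light* if $n|I|^3v(I)\le1$. Let $\kappa(v)\le N$ be the least number of light intervals that tile $[0,1]$ up to their endpoints. Finally, set
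$$\Lambda(v)=\sum_k\log_+(v_k/N^3).$$
The next two lemmas are proved in Section C.

**Lemma 1.** *The following hold for all $v$.*

*(a) $d_v\le3\kappa(v)$ and $\kappa(v)\lesssim\ell(1+d_v)$.*

*(b) $\Lambda(v)\le\log D_v\le\Lambda(v)+C\ell\kappa(v)$.*

*(c) For each $f\in L^2$ there is an event $\Omega_f$, not depending on $v$ and of probability tending to one uniformly in $f$, on which*
$$nW(u-g)^2\lesssim\ell\kappa(v)\big\{t\|u-g\|^2+\|u\|_v^2\big\}\qquad\text{for all }u\in E_v,\ g\in\{0,f\}.$$

**Lemma 2.** *Let $f_0$ be as in Theorem 2.*

*(a) For all $v$, $J_v(f_0)\gtrsim n\kappa(v)^{-4}$.*

*(b) Suppose that $k$ disjoint intervals, and the gaps they leave in $[0,1]$, all have length $\lesssim1/k$. If each of these $k$ intervals $B$ has $v(B)\gtrsim k^3/n$, then $J_v(f_0)\lesssim1+nk^{-4}$.*

On $\Omega_f$, Lemma 1(c) gives $[z_v]_v^2\lesssim\ell\kappa(v)$ and $nW(S_vf-f)^2\lesssim\ell\kappa(v)J_v(f)$. Hence, for all $v$ at once,
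$$-J_v(f)-C\ell\kappa(v)\le\log M_f(v)+\tfrac12\Lambda(v)\le-\tfrac14J_v(f)+C\ell\kappa(v),\tag{5}$$
$$nR_f(v)\lesssim n\|S_vf-f\|^2+\ell\kappa(v).\tag{6}$$
Let $\nu$ be the probability measure proportional to $e^{-\Lambda/2}\pi$. It is exchangeable, or i.i.d., whenever $\pi$ is.

### 5.2. What contraction implies, and proof of (i)

Suppose that the posterior contracts at rate $\varepsilon$ at some $f$, which may depend on $n$. For a large constant $C_1$, consider the deterministic set
$$\mathcal G(f,\varepsilon)=\big\{v:\ \kappa(v)\le C_1\ell n\varepsilon^2,\ \ \|S_vf-f\|\le C_1\ell\varepsilon\big\}.$$
On $\Omega_f$, it contains every $v$ with $R_f(v)\le2\varepsilon^2$. Indeed, such a $v$ has $d_v\le2n\varepsilon^2$, so $\kappa(v)\lesssim\ell n\varepsilon^2$ and $\|z_v\|\lesssim\ell\varepsilon$.

Every Gaussian vector $Z$, centred or not, satisfies $E\|Z\|^4\le3(E\|Z\|^2)^2$. If $R_f(v)>2\varepsilon^2$, the Paley–Zygmund inequality therefore shows that $\|u-f\|>\varepsilon$ has conditional posterior probability at least $1/12$.

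It follows that, for large $n$, some realization in $\Omega_f$ gives $\mathcal G=\mathcal G(f,\varepsilon)$ posterior mass at least $1/2$. For this realization, $\int_{\mathcal B}M_f\,d\pi\le2\int_{\mathcal G}M_f\,d\pi$ for every measurable $\mathcal B$. Thus $\nu(\mathcal G)>0$, and (5) yields the deterministic inequality
$$\log\frac{\nu(\mathcal B)}{\nu(\mathcal G)}\le-\frac14\inf_{\mathcal G}J_v(f)+\sup_{\mathcal B}\big\{J_v(f)+C\ell\kappa(v)\big\}+C\ell^2n\varepsilon^2.\tag{7}$$

Let $\mathcal G_0=\mathcal G(f_0,\sqrt{m/n})$ and $K_0=C_1\ell m$. For $v\in\mathcal G_0$, Lemma 2(a) gives
$$(\ell m)^{-4}\lesssim\kappa(v)^{-4}\lesssim J_v(f_0)/n\le\|f_0\|\,\|f_0-S_vf_0\|\lesssim\ell\sqrt{m/n}.\tag{8}$$
This proves (i).

### 5.3. An oscillating function

Write $\varepsilon=\varepsilon_n$. By the minimax lower bound, after multiplying $\varepsilon$ by a constant we may assume $\varepsilon\ge n^{-\beta/(2\beta+1)}$. Claims (ii) and (iii) are then immediate for those $n$ at which $m^5>n/\ell^7$ or $\varepsilon>\ell^{-2}$. We consider the remaining $n$. For these,
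$$\ell^2m=o\big(n(\ell m)^{-4}\big),$$
and $N\to\infty$ by (8) and $\kappa\le N$.

For a large constant $C_2$, put
$$h_0=(C_2\ell\varepsilon)^{1/\beta},\qquad h=\lceil Nh_0\rceil/N\to0,\qquad Q=\lfloor1/h\rfloor .$$
The *blocks* are $B_j=[(j-1)h,jh)$ for $j\le Q$. A block is *thick* if $nh^3v(B_j)\ge1/25$.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi''\|=1$, so that $\|\psi\|_\infty\le1$. The functions $e_j(x)=h^{-1/2}\psi''(x/h-j+1)$ are orthonormal. Integration by parts gives, for every network $u$,
$$\langle u,e_j\rangle=h^{3/2}\sum_{a_k\in B_j}w_k\,\psi(a_k/h-j+1).\tag{9}$$

Let $\mathcal J$ index the blocks contained in $[1/4,3/4]$, and let $g=ch^{\beta+1/2}\sum_{j\in\mathcal J}e_j$. For a small constant $c$, we have $g\in\mathcal H_0^\beta$ and $\|g\|\asymp h^\beta$. Choose $C_2$ so that $\|g\|>2C_1\ell\varepsilon$. The set $\mathcal G_1=\mathcal G(g,\varepsilon)$ is non-empty, and its elements satisfy $\|S_vg-g\|<\|g\|/2$. This has two consequences.

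First, $h\le2h_0$. Otherwise $h=1/N$, and (9) makes $g$ orthogonal to every network.

Second, every $v\in\mathcal G_1$ has at least $Q/5$ thick blocks. By (9), the Cauchy–Schwarz inequality and $\|S_vg\|_v^2\le t\|g\|^2$,
$$\sum_{j\text{ not thick}}\langle S_vg,e_j\rangle^2\le\|g\|^2/25 .$$
If at least half of the blocks in $\mathcal J$ were not thick, we would get $\|S_vg-g\|\ge(2^{-1/2}-1/5)\|g\|>\|g\|/2$. Since $|\mathcal J|\sim Q/2$, the claim follows.

Set $K_1=C_1\ell n\varepsilon^2$ and $T=nh^{2\beta}$. Then $T\asymp\ell K_1$ and $Q\le1/h\le n\varepsilon^2\le K_1$. In particular, $Th\gtrsim\ell$. Applying (7) at $g$ and at $f_0$ gives, for every $\mathcal B$,
$$\log\frac{\nu(\mathcal B)}{\nu(\mathcal G_1)}\le CT+C\ell\sup_{\mathcal B}\kappa,\tag{10}$$
$$\log\frac{\nu(\mathcal B)}{\nu(\mathcal G_0)}\le-cn(\ell m)^{-4}+\sup_{\mathcal B}\big\{J_v(f_0)+C\ell\kappa(v)\big\}.\tag{11}$$

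Let $\kappa_j(v)$ be the least number of light intervals that tile $B_j$. For $S\subset\{1,\dots,Q\}$, let $\kappa^S(v)$ be the least number that tile the complement of $\bigcup_{j\in S}B_j$. Each depends only on the variances in the region being tiled. Grid subintervals of light intervals are light, so
$$\kappa\le\kappa^S+\sum_{j\in S}\kappa_j\le\kappa+2|S|.\tag{12}$$

### 5.4. Proof of (ii)

Let $k=\lfloor Q/5\rfloor$ and
$$\mathcal B=\{\kappa\le3K_1,\ \text{and }B_5,B_{10},\dots,B_{5k}\text{ are thick}\}.$$
Split $\mathcal G_1$ into at most $2^Q$ pieces according to which blocks are thick. By (12), a permutation of the blocks increases $\kappa$ by at most $2Q$. Each piece is therefore mapped into $\mathcal B$ by one such permutation. By exchangeability, $\nu(\mathcal G_1)\le2^Q\nu(\mathcal B)$.

Combining this with (10), applied to the set $\mathcal G_0$, gives
$$\log\frac{\nu(\mathcal G_0)}{\nu(\mathcal B)}\le C(T+\ell^2m).$$
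On $\mathcal B$, Lemma 2(b) gives $J_v(f_0)\lesssim1+nh^4$. Adding (11) to the last display, we obtain
$$(\ell m)^{-4}\lesssim h^{2\beta}+h^4 .$$
Thus $h^{\beta\wedge2}\succeq m^{-2}$, and $\varepsilon\succeq h^\beta\succeq m^{-(\beta\vee2)}$. ∎

### 5.5. Proof of (iii)

The blocks are now i.i.d. under $\nu$. Call $B_j$ *flexible* if it is thick and $\kappa_j\le30K_1/Q$, and let $\theta$ be the $\nu$-probability of this event.

On $\mathcal G_1$ we have $\sum_j\kappa_j\le3K_1$, so at least $q=\lceil Q/10\rceil$ blocks are flexible. Hence, for some $S$ with $|S|=q$,
$$\nu(\mathcal G_1)\le2^Q\,\theta^q\,\nu(\kappa^S\le3K_1).$$
Apply (10) to the set $\{\kappa^S\le3K_1,\ \kappa_j=i\text{ for all }j\in S\}$ and take $q$-th roots. This gives
$$\nu(\kappa_1=i)\le\theta\exp\{C(Th+\ell i)\}\qquad\text{for every }i\ge1.\tag{13}$$

Now take $k=\lfloor h^{-(2\beta+1)/5}\rfloor$, which is at most $Q$ because $\beta\le2$. Let $S'=\{\lfloor iQ/k\rfloor:1\le i\le k\}$ and
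$$\mathcal B=\{\kappa^{S'}\le K_0+2k,\ \text{and }B_j\text{ is flexible for all }j\in S'\}.$$
By (12), on $\mathcal G_0$ we have $\kappa^{S'}+\sum_{j\in S'}\kappa_j\le K_0+2k$. The vector $(\kappa_j)_{j\in S'}$ of positive integers therefore takes at most $2^{K_0+2k}$ values there. Summing over these values, and using independence and (13), gives
$$\log\frac{\nu(\mathcal G_0)}{\nu(\mathcal B)}\le C(kTh+\ell^2m).$$
On $\mathcal B$, (12) gives $\ell\kappa\lesssim\ell^2m+kTh$, and Lemma 2(b) gives $J_v(f_0)\lesssim1+nk^{-4}$. Adding (11), we obtain
$$(\ell m)^{-4}\lesssim k^{-4}+kh^{2\beta+1}\asymp h^{4(2\beta+1)/5}.$$
Therefore $\varepsilon\succeq h^\beta\succeq m^{-5\beta/(2\beta+1)}$. ∎

# Supplementary material

Section A proves Theorems 1 and 3 and Corollary 1. Section B treats sign-symmetric priors and random design. Section C proves the four lemmas.

## A. Remaining proofs

### A.1. Proof of Theorem 1

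Call $v$ *$j$-regular* if $v=v'+v''$ with $v',v''\ge0$, where $v''$ has at most $j$ non-zero coordinates and
$$\sup_{0\le x\le1}\big|v'([0,x])-\tau^2x\big|\le\tau^2/n.\tag{14}$$
For such $v$, the next lemma refines (5). It isolates a large term $\mathcal E$ that does not depend on $v$ and so cancels from the posterior.

**Lemma 3.** *Let $N\ge n$. Every $j$-regular $v$ has $\kappa(v)\lesssim m+j$. Further, let $2\le\beta\le4$, $f\in\mathcal H_0^\beta$ and $U=nm^{-2\beta}+\ell m$. There is a number $0\le\mathcal E\lesssim nm^{-4}$ such that, with probability tending to one uniformly in $f$,*
$$nR_f(v)+\big|\log M_f(v)+\tfrac12\Lambda(v)+\tfrac12\mathcal E\big|\lesssim U+j(\Delta+\ell)$$
*for all $j$ and all $j$-regular $v$.*

**Lemma 4.** *Under $\Pi_m^{\rm iid}$, let $j(v)=\#\{k:v_k>n^{-7}\}$ and $\lambda=\sigma^{-p}/p$. Then $\lambda\asymp\Delta\log^3n$, so that $\Delta+\ell=o(\lambda)$. Moreover:*

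*(a) $\pi(j(v)\ge i)\le e^{-c\lambda i}$ for all $i\ge1$.*

*(b) $v$ is $j(v)$-regular with probability at least $1-e^{-n^2}$.*

*(c) Fix any $k$ indices, $0\le k\le n$. With probability at least $\frac12e^{-C\lambda k}$, the vector $v$ is $k$-regular, $\Lambda(v)=0$, and the variances at these indices are at least $n^2$.*

Under $\Pi_m^{\rm ex}$, let $j(v)$ be the number of selected neurons. Then $v$ is always $j(v)$-regular and $\Lambda(v)=0$. A given set of $k\ge1$ neurons is the selected set with probability at least $\exp\{-(nm^{-4}+2k)\log^2n\}$.

*A criterion.* For either prior, let $\mathcal T=\{v:v\text{ is }j(v)\text{-regular}\}$. Since $E_fM_f(v)\le1$, we have $E_f\int_{\mathcal T^c}M_f\,d\pi\le e^{-n^2}$. On $\Omega_f$, restricting to $0$-regular $v$ with $\Lambda(v)=0$ and using (5) gives $\int M_f\,d\pi\ge e^{-Cn}$. The posterior mass of $\mathcal T^c$ therefore vanishes.

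Suppose that, for some $H\to\infty$ and with probability tending to one uniformly in $f$,
$$\int_{\mathcal T}e^{cnR_f(v)}M_f(v)\,d\pi(v)\le e^{CH}\int M_f\,d\pi.\tag{15}$$
Then the posterior concentrates on $\{nR_f(v)\lesssim H\}$. By Markov's inequality given $v$, it contracts at rate $(\log n)\sqrt{H/n}$.

We shall also use that, by (5) and (6), for a small $c>0$,
$$e^{cnR_f(v)}M_f(v)\le e^{C\ell(m+j(v))}\qquad\text{on }\Omega_f,\text{ for all }v\in\mathcal T.\tag{16}$$

*Proof of (i).* Since $m^{-4}\le\sqrt{m/n}$, it suffices to treat $\beta\le4$. For both priors, Lemma 3 with $j=0$ gives
$$\int M_f\,d\pi\ge\tfrac12e^{-\mathcal E/2-CU}.$$
Under $\Pi_m^{\rm iid}$, Lemmas 3 and 4(a) bound the left side of (15) by
$$e^{-\mathcal E/2+CU}\int e^{Cj(v)(\Delta+\ell)}\,d\pi\le2e^{-\mathcal E/2+CU}.$$
Under $\Pi_m^{\rm ex}$, the same bound holds for the contribution of $j=0$. Here $\ell=2\log n$ and $m\le nm^{-4}$. By (16), the contribution of $j\ge1$ is therefore at most $\exp(-\frac12nm^{-4}\log^2n)\le e^{-\mathcal E/2}$. Thus (15) holds with $H=U$ for both priors.

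*Proof of (ii).* By (16), the left side of (15) is at most $2e^{C\ell m}$ for both priors.

For $1\le k\le n$, interpolate $f$ linearly at the points $\lfloor iN/k\rfloor/N$, $0\le i\le k$. Their spacings are of order $1/k$. The interpolant is a network with $k$ weights of size $O(k)$ and uniform error $O(k^{-\beta})$. If the corresponding variances are at least $n^2$, then $J_v(f)\lesssim nk^{-2\beta}+k$. By (5), inequality (15) now holds with
$$H=\begin{cases}nk^{-2\beta}+\ell m+\lambda k&\text{under }\Pi_m^{\rm iid},\\ nk^{-2\beta}+(nm^{-4}+k)\log^2n&\text{under }\Pi_m^{\rm ex}.\end{cases}$$
In the first case, $k=\lfloor m^{5/(2\beta+1)}\rfloor$ gives $H\preceq nm^{-10\beta/(2\beta+1)}$. In the second, $k=\lfloor n^{1/(2\beta+1)}\rfloor$ gives $H\preceq nm^{-4}+n^{1/(2\beta+1)}$. ∎

**Remark 2.** The i.i.d. rates are also attained at width $n$. Take $v_k=\tau^2/n+n^2\xi_k$, with i.i.d. Bernoulli variables $\xi_k$ of mean $e^{-\lambda}$, where $\lambda=\Delta\log^3n$. Properties (a)–(c) of Lemma 4 are then immediate, with $j(v)=\sum_k\xi_k$.

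### A.2. Proof of Theorem 3 and Corollary 1

Let $r^*=\sup_\beta r(\beta)$. If $r^*\le2/5$, the minimax lower bound gives the first claim with $s=2$.

Otherwise, take $r_0\in(2/5,r^*)$. The posterior contracts at rate $n^{-r_0}$ over some $\mathcal H_0^\beta$, hence at some non-zero smooth $f_0$ supported in $[1/4,3/4]$. Apply Theorem 2 with $m=n^{1-2r_0}$ and let $r_0\uparrow r^*$. Part (i) shows that $r^*=s/(2s+1)$ for some $s\in(2,4]$. Since $1-2r^*=1/(2s+1)$, part (ii) gives
$$r(\beta)\le\frac{\beta\vee2}{2s+1}.$$
For i.i.d. priors and $\beta\le2$, part (iii) gives $r(\beta)\le r_s^{\rm iid}(\beta)$. Together with $r(\beta)\le r^*\wedge\frac{\beta}{2\beta+1}$, these are the claimed upper bounds on $r$.

Conversely, Theorem 1 with $m=n^{1/(2s+1)}$ gives $r\ge r_s$ for the relevant curve. We also have $r\le r_{s'}$ for some $s'\in[2,4]$. On $[2,\infty)$, the curve $r_{s'}$ meets the minimax exponent only at $s'$. Evaluating at $\beta=s$ therefore forces $s'=s$.

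Corollary 1 follows by solving $r_s(\beta)=\beta/(2\beta+1)$. For $\beta\le2$, this equation reads $s=2$ in the i.i.d. case and $\beta\le2/(2s-3)$ in the exchangeable case. ∎

## B. Additional results

In this section the prior lives on networks $u(x)=b+\sum_kw_k(c_kx+c_k')_+$ of any finite, possibly random, width. It is *sign-symmetric* if the signs of the $w_k$ are i.i.d. uniform given the width, the $|w_k|$ and all other parameters.

**Proposition 1.** *Let $f_0\in C^2[0,1]$ be non-affine. There are $c,\varepsilon_0>0$, depending only on $f_0$, such that every sign-symmetric prior satisfies*
$$\Pi\big(\big\|\,|u-f_0|\wedge1\big\|\le\varepsilon\big)\le\exp(-c\,\varepsilon^{-1/2}),\qquad\varepsilon\le\varepsilon_0 .$$
*In particular, $\Pi(\|u-f_0\|\le\varepsilon_n)\ge e^{-Cn\varepsilon_n^2}$ implies $\varepsilon_n\gtrsim n^{-2/5}$.*

*Proof.* Take an interval $I_0$ on which $|f_0''|\ge c_0>0$, and set $K=4|I_0|^{-1/2}$. Divide $I_0$ into $k=\lfloor c_1\varepsilon^{-1/2}\rfloor$ equal open intervals. Call such an interval $I$ *fitted* if $u-f_0$ is within $K\varepsilon$ of some affine function on at least three quarters of $I$. Given everything but the signs, this event depends only on the neurons with a kink in $I$. The $k$ events are thus conditionally independent.

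Flipping the signs of those neurons turns $u$ into $-u$ on $I$, up to an affine function. If $I$ were fitted both before and after the flip, $2f_0$ would be within $2K\varepsilon$ of an affine function on half of $I$. That set contains three points at mutual distances at least $|I|/5$. Their second divided difference gives $c_0\lesssim K\varepsilon/|I|^2$, which is false for small $c_1$. Each interval is therefore fitted with conditional probability at most $1/2$.

On the event in the statement, Markov's inequality shows that $\{|u-f_0|>K\varepsilon\}$ has measure at most $|I_0|/16$. At least $3k/4$ intervals are then fitted. By Hoeffding's inequality, this has probability at most $e^{-k/8}$. ∎

**Corollary 2.** *Consider random design regression with standard Gaussian errors and a design density bounded away from zero on $[0,1]$. Let $\Pi$ be the prior of Theorem 5 of ACE. Let $f_0\in C^2[0,1]$ be non-affine, and let $\tilde u$ denote $u$ clipped at a fixed level larger than $\|f_0\|_\infty$. For $\rho\in(0,1]$ and a small $c>0$,*
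$$E_{f_0}\Pi_\rho\big(\|\tilde u-f_0\|_{L^2(P_X)}\le c\,n^{-2/5}\log^{-2}n\ \big|\ \text{data}\big)\to0 .$$

*Proof.* Put $\eta=n^{-2/5}\sqrt{\log n}$. The proof of Theorem 5 of ACE establishes $\Pi(\|u-f_0\|_\infty\le\eta)\ge e^{-Cn\eta^2}$. We now use the prior mass comparison of Castillo (2008).

Normalize the likelihood by its value at $f_0$. By Jensen's inequality on the above ball, the posterior denominator is at least $e^{-C'n\eta^2}$ with probability tending to one. The expected numerator of any set is at most its prior mass. For the set in the statement, Proposition 1 bounds this mass by $e^{-2C'n\eta^2}$ when $c$ is small. ∎

## C. Technical lemmas

We start with a decomposition. Let $I_1,\dots,I_\kappa$ be a minimal light tiling. For $u\in E_v$, write
$$u=\bar u+\sum_j\sum_{a_k\in I_j}w_k\phi_k\mathbf 1_{I_j},\qquad\omega_j=|I_j|^{3/2}\sum_{a_k\in I_j}|w_k| .$$
Then $\bar u$ is affine on each $I_j$. By the Cauchy–Schwarz inequality and lightness,
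$$\|u-\bar u\|^2\le\sum_j\omega_j^2\le\|u\|_v^2/n.\tag{17}$$

### C.1. Proof of Lemma 1

*(a)* Let $P$ be the orthogonal projection onto the functions that are affine on each $I_j$. It has rank $2\kappa$. The operator $t\Sigma_v(I+t\Sigma_v)^{-1}$ is bounded by both $I$ and $t\Sigma_v$. Hence
$$d_v\le2\kappa+t\sum_kv_k\|(I-P)\phi_k\|^2\le2\kappa+t\sum_jv(I_j)|I_j|^3\le3\kappa .$$

For the other bound, minimality implies that merging two consecutive tiles gives an interval that is not light. There are thus $\lfloor\kappa/2\rfloor$ disjoint non-light intervals. For some $\delta$, a fraction $\gtrsim1/\ell$ of them have length in $[\delta,2\delta)$. Among these, discard the first and last and keep every third. At least $c\kappa/\ell-C$ intervals remain, and their $\delta$-neighbourhoods are disjoint and lie in $[0,1]$.

For each remaining $I$, take a smooth $\chi_I$ that equals one on $I$, is supported in this neighbourhood, and has $\|\chi_I''\|^2\lesssim\delta^{-3}$. Since $\langle\chi_I'',\phi_k\rangle=\chi_I(a_k)$, every $e=\sum_Ic_I\chi_I''$ satisfies
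$$\langle e,\Sigma_ve\rangle\ge\sum_Ic_I^2\,v(I)\ge\frac{1}{8n\delta^3}\sum_Ic_I^2\gtrsim\frac{\|e\|^2}{n}.$$
By the min–max principle, $t\Sigma_v$ has at least $c\kappa/\ell-C$ eigenvalues bounded away from zero. This gives $\kappa\lesssim\ell(1+d_v)$.

*(b)* Let $G$ be the Gram matrix of $(1,\phi_0,\dots,\phi_{N-1})$, and give the constant function variance one. Expansion in principal minors gives
$$D_v=\sum_St^{|S|}\det(G_S)\prod_{k\in S}v_k .$$
If a network has slope $s_k$ on the $k$-th grid cell, then $\|u\|^2\ge\sum_ks_k^2/(12N^3)\ge\sum_kw_k^2/(48N^3)$. The Gram matrix of the $\phi_k$ therefore has smallest eigenvalue at least $1/(48N^3)$. Keeping only the term $S=\{k:v_k>N^3\}$ gives $D_v\ge e^{\Lambda(v)}$ once $t\ge48$.

With $\tilde v_k=v_k\wedge N^3$, the same expansion gives $D_v\le e^{\Lambda(v)}D_{\tilde v}$. The eigenvalues $x$ of $t\Sigma_{\tilde v}$ are at most $n(1+N^4)$, so they satisfy $\log(1+x)\lesssim\ell x/(1+x)$. Therefore $\log D_{\tilde v}\lesssim\ell d_{\tilde v}\le3\ell\kappa(\tilde v)\le3\ell\kappa(v)$.

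*(c)* Let $\Omega_f$ be the event that $|W(\varphi\mathbf 1_I)|\le4\sqrt\ell\,\|\varphi\mathbf 1_I\|$ for all grid intervals $I$ and all $\varphi\in\operatorname{span}\{1,x,f\}$. Its complement has probability at most $N^2P(\chi_3^2>16\ell)\le3N^2e^{-4\ell}$.

Each $\phi_k\mathbf 1_{I_j}$ with $a_k\in I_j$ is an affine function restricted to a grid interval. On $\Omega_f$, (17) therefore gives
$$|W(u-g)|\le4\sqrt\ell\sum_j\big\{\|(\bar u-g)\mathbf 1_{I_j}\|+\omega_j\big\}\le4\sqrt{\ell\kappa}\,\big\{\|u-g\|+2\|u\|_v/\sqrt n\big\}.\qquad∎$$

### C.2. Proof of Lemma 2

*(a)* The function $f_0$ is not affine, so $|f_0''|$ is bounded below on some interval $I_0$. On any subinterval $I$ of $I_0$, the squared $L^2(I)$-distance from $f_0$ to the affine functions is $\gtrsim|I|^5$. By convexity,
$$\|\bar u-f_0\|^2\gtrsim\sum_j|I_j\cap I_0|^5\ge|I_0|^5\kappa^{-4}.$$
Take $u=S_vf_0$. By (17), $n\|\bar u-f_0\|^2\lesssim J_v(f_0)$, which gives the claim.

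*(b)* Denote the intervals by $B_1,\dots,B_k$ from left to right, and let $y_i$ be the barycentre of $v$ on $B_i$. Interpolate $f_0$ linearly at $y_1,\dots,y_k,1$, and extend by a constant on $[0,y_1]$. This gives the function
$$f_0(y_1)+\sum_ic_i(x-y_i)_+ .$$
Since $f_0'(0)=0$, we have $|c_i|\lesssim1/k$ for all $i$, and the uniform error is $O(k^{-2})$.

Replace $(x-y_i)_+$ by $\sum_{a_l\in B_i}v_l\phi_l/v(B_i)$. The two functions agree outside $B_i$ and differ by at most $|B_i|$ inside it. The resulting $u\in E_v$ satisfies $\|u-f_0\|_\infty\lesssim k^{-2}$ and
$$\|u\|_v^2=f_0(y_1)^2+\sum_ic_i^2/v(B_i)\lesssim1+nk^{-4}.\qquad∎$$

### C.3. Proof of Lemma 3

Let $A=\{a_k:v_k''>0\}$. Cut $[0,1]$ into $O(m)$ grid intervals of length at most $1/(2m)$, and cut again at the points of $A$. By (14), each piece $I$ has $v(I)\le\tau^2/m$ and is therefore light. This proves $\kappa\lesssim m+j$.

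Let $F$ be the convolution of $f$, at bandwidth $1/m$, with a smooth compactly supported kernel whose first three moments vanish. Then $F$ is supported in $(0,1)$, and
$$\|F-f\|_\infty\lesssim m^{-\beta},\qquad\|F''\|_\infty\lesssim1,\qquad\|F'''\|_\infty\lesssim m,\qquad\|F^{(4)}\|_\infty\lesssim m^{4-\beta}.$$
Set $\mathcal E=\|F''\|^2/\tau^2\lesssim nm^{-4}$.

*Upper bound on $J_v(f)$.* By (14) and integration by parts, for $\varphi\in C^1$ and all $x$,
$$\Big|\tau^{-2}\sum_{a_k\le x}v_k'\varphi(a_k)-\int_0^x\varphi\Big|\le\frac{\|\varphi\|_\infty+\|\varphi'\|_\infty}{n}.$$
Define $u^\circ=\tau^{-2}\sum_kv_k'F''(a_k)\phi_k$. Taking $\varphi=F''$ and $\varphi=(F'')^2$ gives
$$\|(u^\circ-F)'\|_\infty\lesssim m/n,\qquad\|u^\circ\|_v^2\le\tau^{-4}\sum_kv_k'F''(a_k)^2\le\mathcal E+C.\tag{18}$$
Since $u^\circ(0)=F(0)=0$, it follows that $n\|u^\circ-f\|^2\lesssim U$ and
$$J_v(f)+[u^\circ-S_vf]_v^2\le\mathcal E+CU.\tag{19}$$

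*Lower bound on $J_v(f)$.* For $V\in C_c^2(0,1)$ and $u\in E_v$, we have $\langle u,V''\rangle=\sum_kw_kV(a_k)$. Hence $\|u\|_v^2\ge2\langle u,V''\rangle-\sum_kv_kV(a_k)^2$. Writing $u=F+(u-f)+(f-F)$ and using Young's inequality, we get
$$J_v(f)\ge2\langle F'',V\rangle-\sum_kv_kV(a_k)^2-t\|f-F\|^2-2\|V''\|^2/t .$$
Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on $A$, equals one at distance more than $2/m$ from $A$, and has $\|\chi^{(i)}\|_\infty\lesssim m^i$ for $i=1,2$. Take $V=\chi F''/\tau^2$. The set $\{\chi\ne1\}$ has measure at most $4j/m$, and $1/(m\tau^2)=\Delta$. Using (18),
$$2\langle F'',V\rangle\ge2\mathcal E-Cj\Delta,\qquad\sum_kv_kV(a_k)^2\le\mathcal E+C,$$
$$\|V''\|^2/n\lesssim nm^{-8}\big(m^{8-2\beta}+jm^3\big)\le U+j\Delta .$$
Thus $J_v(f)\ge\mathcal E-C(U+j\Delta)$. Together with (19), this gives
$$|J_v(f)-\mathcal E|+[u^\circ-S_vf]_v^2+n\|S_vf-f\|^2\lesssim U+j\Delta .$$
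The bound on $R_f(v)$ now follows from (6).

*The noise term.* Intersect $\Omega_f$ with the events $\sup_x|W_x|\le\sqrt\ell$ and $|W(F-f)|\le\sqrt\ell\,\|F-f\|$. Neither depends on $v$. Write
$$S_vf-f=(S_vf-u^\circ)+(u^\circ-F)+(F-f).$$
Use Lemma 1(c) for the first term, and integration by parts with (18) for the second. This gives
$$\sqrt n\,|W(S_vf-f)|\lesssim\sqrt{\ell(m+j)(U+j\Delta)}+m\sqrt{\ell/n}+\sqrt{\ell U}\lesssim U+j(\Delta+\ell).$$
Substituting into (4), with Lemma 1(b) and $[z_v]_v^2\lesssim\ell(m+j)$, completes the proof. ∎

### C.4. Proof of Lemma 4

The variable $Y=|\zeta_0|^p/p$ has the Gamma law with shape $1/p$. By Stirling's formula, $(E\zeta_0^2)^p$ and $(E\zeta_0^4)^p$ converge to positive constants. Since $n^{-1}\le\tau^2\le1$,
$$\sigma^{-p}=(N\,E\zeta_0^2/\tau^2)^{p/2}\asymp N^{1/\log n}\asymp\Delta\log^2n .$$
This gives the order of $\lambda$. Also $\ell\lesssim\log^2n$, so $\Delta+\ell=o(\lambda)$.

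From $e^{-y}\le P(Y>y)\le2^{1/p}e^{-y/2}$ and the representation (3), we obtain
$$e^{-\lambda x^p}\le P(|w_0|>x)\le ne^{-\lambda x^p/2},\qquad P(v_0>x^2)\le4P(|w_0|>x).\tag{20}$$
Note that $x^p=e^{2\gamma}$ when $x=n^\gamma$.

*(a)* By (20), $NP(v_0>n^{-7})\le e^{-c\lambda}$. A union bound over sets of $i$ indices gives the claim.

*(b)* Let $v_k'=v_k\mathbf 1\{v_k\le n^{-7}\}$. We have $NEv_0=\tau^2$ and $Ev_0^2\le Ew_0^4\le n^C$. The Cauchy–Schwarz inequality and (20) then give $|NEv_0'-\tau^2|\le n^{-3}$.

Each $v_k'$ is at most $n^{-7}$, and so is $\sum_k\operatorname{Var}(v_k')$. By Bernstein's inequality and a union bound, all partial sums of the $v_k'$ are within $n^{-2}/2$ of their means, except with probability $2Ne^{-cn^3}\le e^{-n^2}$. On this event (14) holds, and it still holds after any $n$ coordinates of $v'$ are set to zero.

*(c)* By (20) and the Gaussian tail bound,
$$P(n^2\le v_0\le n^8)\ge P(|w_0|>n^2)-2e^{-n^2/2}-4P(|w_0|>n^4)\ge e^{-C\lambda}.$$
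Require this event at each of the $k$ given indices. Independently, require that all other variances are at most $n^{-7}$ and satisfy (14) on their own. By (a) and the proof of (b), the second requirement has probability at least $1/2$. When both hold, $v$ is $k$-regular, and $\Lambda(v)=0$ because $n^8\le N^3$. ∎
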